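# Optimal cutoff exponents for bursty time series of finitely many renewal activities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A task list of length $N$ divides time among $N$ activities, each of which is a renewal process. Its interevent time distribution can follow a power law, but only up to an exponential cutoff. We ask how far any other mechanism could postpone this cutoff. We consider all stationary models in which exactly one of $N$ renewal activities takes place at each step, allowing arbitrary dependence between the activities. An exponential cutoff is then unavoidable. Suppose further that the activities share one interevent time distribution with exponent $\beta\neq2$, whose survival function is a truncated power law up to constant factors. We prove that the latest possible cutoff is at $N^{\gamma+o(1)}$, where $\gamma=1/(2-\beta)$ for $1<\beta<2$, $\gamma=2+1/(\beta-2)$ for $2<\beta\le3$, and $\gamma=3$ for $\beta\ge3$. For $\beta<2$ the task list is optimal. For $\beta>2$ the best list reaches only the order $N^{1+1/(\beta-2)}$. We attain the optimal exponent with a model in which long breaks of one activity are hidden in the fluctuations of the others.

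## 1. Introduction

The times between repetitions of a human activity are often broadly distributed, $P_{ie}(t)\sim t^{-\beta}$. Reported exponents include $\beta\approx1$ for e-mail [2], $\beta\approx1.5$ for letters [3], and values between $1.5$ and $2.7$ for film ratings [4]. A model of such data should produce the right exponent and maintain the power law over a long range of times.

Vajna, Tóth and Kertész [1] analysed a list of $N$ tasks in which a position is drawn from a priority distribution, and the task found there is executed and moved to the front. They credit the model to C. Song and D. Wang. The same dynamics is known in computer science as the LRU stack model [5]. For an infinite list they obtained the exponents $1<\beta\le2$. For a finite list the power law ends in an exponential cutoff, which they explain by the arrival of the task at the last position. For priorities $w_i\propto i^{-\sigma}$ with $\sigma\ge2$, their numerical collapse of the autocorrelation function places the cutoff at $N^\sigma=N^{1/(2-\beta)}$.

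This leaves open whether a different mechanism could remove the cutoff, or at least delay it. We keep two features of the list: one activity takes place at a time, and each activity has independent interevent times. We show that these features alone force a cutoff in any stationary model with finitely many activities. For identically distributed activities and $\beta\ne2$, we locate the latest possible cutoff up to logarithmic factors. When $\beta>2$ it exceeds that of every list by a factor of at least $N^{1-o(1)}$.

Mathematically, the problem is to couple $N$ renewal processes so that their indicators add up to one. We know of no earlier treatment of it. For real random variables, the existence of a coupling with constant sum is called complete mixability [6]. The closest work on processes concerns avoidance couplings of random walks [7]. There, too, non-Markovian couplings can do more than Markovian ones, and impossibility is proved by comparing exponential rates. Our main tool writes a centred random vector as a sum of dependent vectors, each of which looks like noise. Related decompositions into symmetric vectors appear in [8], and into Gaussian vectors in recent work on Talagrand's convexity problem [9]. We need bounded summands, and we prove the required statement directly.

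Section 2 defines the models and states the results. Section 3 gives the upper bounds, and section 4 shows what the list achieves. Sections 5 and 6 construct the model that surpasses it. The decomposition lemmas are proved in the appendix.

## 2. The model

A *schedule* is a stationary process $Y(t)\in\{1,\dots,N\}$, $t\in\mathbb Z$, with $N\ge2$, in which every value has positive probability. The events of activity $i$ are the times at which $Y(t)=i$.

We speak of a *renewal schedule* if the events of each activity form a stationary renewal process, with the same law of the interevent time $\tau$ for all activities. Nothing is assumed about the dependence between activities. Kac's formula [10] gives $\mathbb E\tau=N$. Let $S(t)=\mathbb P(\tau>t)$, and let $V(t)$ be the probability that a given activity is absent during steps $1,\dots,t$. Then
$$
V(t)=\frac1N\sum_{s\ge t}S(s). \tag{1}
$$

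A renewal schedule is *strong* if, for every $s$, the time $\tau_s$ until the next occurrence of activity $Y(s)$ is independent of the whole history $(Y(u))_{u\le s}$. The list of [1] is strong, because the executed task always restarts from the front. The same holds for any irreducible rule that rearranges the positions by i.i.d. permutations and executes the first task.

Fix $\beta>1$, $\beta\neq2$, and put $\alpha=|\beta-2|$. For $\beta<3$ this is the autocorrelation exponent in the scaling law of [1]. The target survival function is
$$
\Phi(t)=(1+t)^{1-\beta}\quad(\beta<2),\qquad \Phi(t)=(1+t/N)^{1-\beta}\quad(\beta>2).
$$
For $\beta>2$ the time unit $N$ is dictated by $\mathbb E\tau=N$. Given a constant $L$, we say that the power law *extends to $T$* if
$$
S(t)\le L\,\Phi(t)\quad\text{for all }t\ge0,\qquad S(t)\ge\Phi(t)/L\quad\text{for }0\le t\le T. \tag{2}
$$
Let $T_N$ be the supremum of such $T$ over renewal schedules, and $T_N^{\rm str}$ the supremum over strong ones. Positive constants $c,C$ may change from line to line and do not depend on $N$ or $t$. The symbol $\asymp$ denotes equality up to such constants.

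**Theorem 1.** *Suppose that activities $2,\dots,N$ of a schedule are stationary renewal processes, possibly with different laws. Then the interevent time distribution of activity 1 has an exponentially bounded tail.*

**Theorem 2.** *Fix $\beta>1$, $\beta\ne2$, and any sufficiently large $L$, depending on $\beta$. The following hold for all large $N$.*

*(a) If $\beta<2$, then $T_N\asymp T_N^{\rm str}\asymp N^{1/\alpha}$.*

*(b) If $\beta>2$, then $T_N^{\rm str}\asymp N^{1+1/\alpha}$.*

*(c) If $\beta>2$ and $\gamma=2+1/\min(\alpha,1)$, then*
$$
N^{\gamma}(\log N)^{-C}\le T_N\le CN^{\gamma}(\log N)^2 .
$$

*The orders in (a) and (b) are attained by move-to-front lists with decreasing priorities.*

The main result is (c). The exponents are collected in table 1.

| | $1<\beta<2$ | $2<\beta\le3$ | $\beta\ge3$ |
|---|---|---|---|
| Best list, or best strong schedule | $\frac1{2-\beta}$ | $1+\frac1{\beta-2}$ | $1+\frac1{\beta-2}$ |
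| Best renewal schedule | $\frac1{2-\beta}$ | $2+\frac1{\beta-2}$ | $3$ |

*Table 1. The power of $N$ at which the latest possible cutoff occurs.*

For $\beta>2$ it is easier to work with $V$. Put $\Psi(t)=(1+t/N)^{-\alpha}$ and consider the bounds
$$
V(t)\le C\Psi(t)\quad\text{for all }t\ge0,\qquad V(t)\ge c\Psi(t)\quad\text{for }0\le t\le T'. \tag{3}
$$
If $T\ge2N$, then (2) implies (3) with $T'=T/4$. The upper bound follows by summation, and the lower bound from $V(t)\ge(1+t/N)S(2t+N)$.

Conversely, (3) implies (2) with $T=T'$ and a constant $L$. Indeed, since $S$ is non-increasing, for integers $t,b\ge1$ we have
$$
\frac{N\,[V(t)-V(t+b(t+N))]}{b(t+N)}\le S(t)\le\min\Big\{1,\frac{2N}{t}V(\lceil t/2\rceil)\Big\}.
$$
As $\Psi(t+b(t+N))=(1+b)^{-\alpha}\Psi(t)$, it suffices to take a large constant $b$.

## 3. Upper bounds on the cutoff

For $\beta<2$ the mean is already an obstruction. From (2) we get $N=\sum_tS(t)\ge cT^{2-\beta}$, so $T_N\le CN^{1/\alpha}$. For $\beta>2$ the tail contributes little to the mean, and other arguments are needed.

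### 3.1. Arbitrary dependence between the activities

While one activity is absent, the others must occur more often than usual. In the setting of Theorem 1, let $\rho_j=\mathbb P(Y(0)=j)$, and let $\varphi_j$ be the Laplace transform of the interevent time of activity $j$.

If activity 1 is absent during $1,\dots,t$, then some $j\ge2$ has at least $k_j=\lceil t\rho_j/(1-\rho_1)\rceil$ events there. The $k_j-1$ independent interevent times following its first event then sum to at most $t$. By Markov's inequality, for every $\lambda>0$,
$$
\mathbb P(\text{activity 1 is absent during }1,\dots,t)\le\sum_{j=2}^N e^{\lambda t}\varphi_j(\lambda)^{t\rho_j/(1-\rho_1)-1}. \tag{4}
$$
Since $\log\varphi_j(\lambda)=-\lambda/\rho_j+o(\lambda)$, every term decays exponentially in $t$ when $\lambda$ is small. The left side is at least $\rho_1$ times the probability that an interevent time of activity 1 exceeds $t$. This proves Theorem 1.

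Now take a renewal schedule satisfying (2) with $\beta>2$, and set $\lambda=\nu/N$ with $\nu\le1/2$. From $e^{-u}\le1-u+\min(u,u^2)$ we obtain $\varphi(\lambda)\le e^{-\nu+\psi}$, where
$$
\psi=\mathbb E\min(\lambda\tau,\lambda^2\tau^2)\le C\nu^2\int_0^{1/\nu}\frac{u\,du}{(1+u)^{1+\alpha}}+C\nu\int_{1/\nu}^\infty\frac{du}{u^{1+\alpha}}.
$$
For $\alpha<1$, $\alpha=1$ and $\alpha>1$, this is respectively $\mathcal O(\nu^{1+\alpha})$, $\mathcal O(\nu^2\log(1/\nu))$ and $\mathcal O(\nu^2)$. We can therefore ensure $\psi\le\nu/(2N)$ by choosing, respectively,
$$
\nu=cN^{-1/\alpha},\qquad \nu=\frac{c}{N\log N},\qquad \nu=\frac cN .
$$
Substituting $\rho_j=1/N$ in (4) gives, for $t\ge N$,
$$
V(t)\le N\exp\Big\{\frac{\nu t}N-\nu\Big(1-\frac1{2N}\Big)\Big(\frac t{N-1}-1\Big)\Big\}\le eN\exp\Big\{-\frac{\nu t}{2N^2}\Big\}.
$$
At $t=\lceil(2\alpha\gamma+4)N^2\nu^{-1}\log N\rceil$ the right side is at most $eN^{-1-\alpha\gamma}$, whereas $\Psi(t)\ge N^{-\alpha\gamma}$ for large $N$. Hence the lower bound in (3) fails at this $t$, and $T\le4t$. This is the upper bound in Theorem 2(c). For $\beta\ne3$ a single logarithm suffices.

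### 3.2. Strong renewal schedules

The number of distinct activities in steps $1,\dots,t$ equals the number of $s\in\{1,\dots,t\}$ with $\tau_s>t-s$. In a strong schedule, its conditional expectation given the history up to time 0 is therefore
$$
\sum_{s=0}^{t-1}S(s)=N-NV(t).
$$
Thus, whatever the history, the expected number of absent activities is $NV(t)$. In particular, a given activity is absent with conditional probability at most $NV(t)$. It follows that
$$
V(s+t)\le V(s)\,NV(t).
$$

Let $\beta>2$. By (3) there is a $t_1\asymp N^{1+1/\alpha}$ with $NV(t_1)\le1/e$. Then $V(jt_1)\le e^{-j}/N$ for all $j\ge1$, while $\Psi(jt_1)\ge cj^{-\alpha}/N$. The lower bound in (3) fails for a large constant $j$, so $T_N^{\rm str}\le CN^{1+1/\alpha}$.

## 4. Interevent time distribution of the list

Consider a move-to-front list of $n$ tasks in uniformly random order, which is its stationary state. The priorities are $w_i$, and $Q_k=\sum_{i>k}w_i$. The $M_t$ distinct tasks chosen in the first $t$ steps occupy the first $M_t$ positions. Hence $M_t$ increases by one with probability $Q_{M_t}$. Writing $R_t=n-M_t$, the absence probability and the survival function are
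$$
v(t)=\frac{\mathbb ER_t}{n},\qquad S(t)=n[v(t)-v(t+1)]=\mathbb EQ_{M_t}. \tag{5}
$$

### 4.1. Exponents below 2

We take $n=N$ and the priorities of [1], $w_i\propto i^{-\sigma}$ with $\sigma=1/\alpha>1$. Then $Q_k\le Ck^{1-\sigma}$ for $k\ge1$, and a matching lower bound holds for $k\le N/2$.

Choosing $k=\lceil t^\alpha\rceil$ in $\mathbb EM_t\le k+tQ_k$ gives $\mathbb EM_t\le C_1t^\alpha$ for $t\ge1$. Therefore
$$
tS(t)\le\sum_{s<t}S(s)=\mathbb EM_t\le C_1t^\alpha .
$$
By Markov's inequality and (5), we also have $S(t)\ge\frac12Q_{\lceil2C_1t^\alpha\rceil}\ge ct^{\alpha-1}$ for $1\le t\le cN^{1/\alpha}$. Since $\alpha-1=1-\beta$, this completes Theorem 2(a). The cutoff scale seen numerically in [1] is thus the best possible for any renewal schedule.

### 4.2. Exponents above 2

Now take
$$
Q_k=(1-k/n)^{1+1/\alpha},\qquad 0\le k\le n. \tag{6}
$$
This sequence is convex, so the priorities decrease. Jensen's inequality in (5) gives $v(t)-v(t+1)\ge v(t)^{1+1/\alpha}/n$. By convexity of $x^{-1/\alpha}$, the quantity $v(t)^{-1/\alpha}$ then grows by at least $1/(\alpha n)$ per step. Hence
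$$
v(t)\le\Big(1+\frac t{\alpha n}\Big)^{-\alpha}. \tag{7}
$$

For a lower bound, fix $t\le n^{1+1/\alpha}$ and put
$$
r=\lceil n(1+t/n)^{-\alpha}\rceil,\qquad \delta=(r/n)^{1/\alpha}/n\le1/2 .
$$
The process $\min(R_s,r)$ decreases by one with probability at most $\delta\min(R_s,r)$. Consequently $\mathbb ER_t\ge r(1-\delta)^t\ge r4^{-\delta t}$. Since $r\le2\max\{1,n(1+t/n)^{-\alpha}\}$, we have $\delta t\le2^{1/\alpha}$, and so
$$
v(t)\ge c(1+t/n)^{-\alpha}\qquad(t\le n^{1+1/\alpha}). \tag{8}
$$
With $n=N$, equations (7) and (8) give (3). This completes Theorem 2(b).

## 5. A model with hidden breaks

From now on $\beta>2$. We divide time into periods, called *days*. On each day exactly $pN$ activities rest, and the other $n=(1-p)N$ share a list. A long interevent time arises when an activity rests on many consecutive days.

The following estimate motivates the parameters. A break of $m$ days forces each of the other activities to rest about $m/N$ days less. This is within its natural fluctuation $\sqrt{pm}$ as long as $m\lesssim pN^2$. The difficulty is to conceal the change completely, so that each activity remains exactly a renewal process.

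### 5.1. Days and breaks

Choose
$$
\begin{aligned}
p&=\lceil\log^3N\rceil/N, & K&=\lfloor\log_2(1/p)\rfloor &&\text{if }\alpha<1,\\
p&=\lfloor N/2\rfloor/N, & K&=\lfloor\log_2(N^2/\log^7N)\rfloor &&\text{if }\alpha\ge1,
\end{aligned} \tag{9}
$$
and let $D=Np^{-1/\alpha}$ be the mean length of a day. For large $N$ we have $p\le1/2$, $N\le D\le n^{1+1/\alpha}$ and $p\asymp\Psi(D)$.

We first prescribe the law of the set $A\subset\mathbb Z$ of days on which one activity is available. It is a discrete random cutout set in the sense of Mandelbrot [11]. For $0\le k\le K$, declare each interval of $2^k$ consecutive days a *break*, independently, with probability
$$
\pi_k=\eta p\,2^{-(1+\alpha)k}.
$$
Here $\eta>0$ is a small constant depending only on $\alpha$. A day is covered by no break with probability $q=\prod_k(1-\pi_k)^{2^k}$, and $q\ge1-p/2$ for small $\eta$. Keep each uncovered day independently with probability $(1-p)/q$, and let $A$ be the set of days kept. For finite $F\subset\mathbb Z$,
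$$
\mathbb P(F\subset A)=\Big(\frac{1-p}{q}\Big)^{|F|}\,\mathbb P(\text{no break meets }F). \tag{10}
$$
Given $0\in A$, the two sides of $A$ depend on disjoint families of independent variables. Thus $A$ is a stationary renewal set of density $1-p$.

**Proposition 3.** *For sufficiently small $\eta$ and all large $N$, there are jointly stationary sets $A_1,\dots,A_N$, each distributed as $A$, such that every day belongs to exactly $n$ of them.*

We prove this in section 6. Given these sets, the schedule is defined by three rules.

1. After each step the current day ends with probability $1/D$, independently of everything else. The day containing step 1 has index 1.
2. At the start of day $d$, the $n$ activities with $d\in A_i$ are put in a list in a fresh uniformly random order.
3. During the day the list follows the move-to-front rule with priorities (6).

This process is stationary and executes one activity per step. To check the renewal property, describe activity $i$ by its position when it is available, and otherwise by the number of days since it was last available. This is a Markov chain: day lengths are memoryless, $A_i$ is a renewal set, and the motion in the list does not depend on which other activities are present. Its law is the same for every $i$. The events of activity $i$ are the visits to the single state "position 1". We have therefore defined a renewal schedule.

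### 5.2. Gaps between available days

Let $u_d=\mathbb P(d\in A\mid0\in A)$. Exactly $\min(l,d)$ intervals of length $l$ contain $d\ge1$ but not 0. Hence $u_d$ decreases from $u_0=1$ to $1-p$, and
$$
u_d/u_{d-1}=\prod_{k\le K:\ 2^k\ge d}(1-\pi_k)\qquad(d\ge2).
$$
The numbers $a_d=u_{d-1}-u_d$ are therefore nonnegative, sum to $p$, and satisfy $a_d\le Cpd^{-1-\alpha}$.

Let $s_d$ be the probability that a gap of $A$ exceeds $d$. The renewal equation gives
$$
\sum_{d\ge0}s_dz^d=\frac1{(1-z)\sum_{d\ge0}u_dz^d}=\frac1{1-\sum_{d\ge1}a_dz^d}.
$$
So for $d\ge1$, $s_d$ is the sum over $j\ge1$ of the $j$-fold convolutions of $a$ at $d$. Among $j$ indices summing to $d$, one is at least $d/j$. Thus
$$
s_d\le\sum_{j\ge1}jp^{j-1}\,Cp\,(d/j)^{-1-\alpha}\le Cpd^{-1-\alpha}.
$$
The probability that $A$ misses $m$ given consecutive days is $H(m)=(1-p)\sum_{d\ge m}s_d$. We obtain
$$
H(m)\le Cpm^{-\alpha}\quad(m\ge1),\qquad H(m)\ge cpm^{-\alpha}\quad(1\le m\le2^{K-1}). \tag{11}
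$$
For the lower bound, choose $k$ with $2m\le2^k<4m$. At least $m$ intervals of length $2^k$ cover all the given days, so $H(m)\ge1-(1-\pi_k)^m\ge m\pi_k/2$.

### 5.3. Interevent time distribution

We verify (3). The remainder of the current day is geometric and its list is uniformly ordered, so we may treat step 1 as the start of day 1. The day lengths $l_1,l_2,\dots$ are independent geometric variables of mean $D$, independent of $A$. Given the lengths and $A$, different days are independent. The activity is absent from the first $l$ steps of a day with probability $v(l)$ if it is available, and with probability one otherwise.

*Upper bound for $t\le4D$.* On average at most five days meet the steps $1,\dots,t$. The probability that one of them is outside $A$ is at most $5p\le C\Psi(t)$. If all are in $A$, then (7) and the inequality $\prod(1+x_j)\ge1+\sum x_j$ bound the absence probability by $(1+t/(\alpha n))^{-\alpha}\le C\Psi(t)$.

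*Upper bound for $t>4D$.* Put $m=\lfloor t/(2D)\rfloor$, so that $pm^{-\alpha}\asymp\Psi(t)$. The event $l_1+\dots+l_m>t$ has probability at most $e^{-t/(8D)}$, by the Chernoff bound for a binomial variable with parameters $t$ and $1/D$. On this event some day has at least $D$ steps among $1,\dots,t$. Given the lengths, the absence probability is then at most $p+v(\lceil D\rceil)\le Cp$. Outside this event, absence up to time $t$ implies absence during the first $m$ days. Consequently
$$
V(t)\le Cpe^{-t/(8D)}+\mathbb E\theta^Z,\qquad \theta=\mathbb Ev(l_1),\quad Z=|A\cap\{1,\dots,m\}|. \tag{12}
$$

Since $\mathbb P(l_1\ge N)\ge1/e$, equation (7) gives $\theta\le\theta_0$ for a constant $\theta_0<1$. We also have $\theta\le Cp$. This is trivial for $\alpha\ge1$, and for $\alpha<1$ it follows from
$$
\theta\le CN^\alpha\,\mathbb El_1^{-\alpha}\le CN^\alpha\Big(D^{-1}\sum_{l\le D}l^{-\alpha}+D^{-\alpha}\Big)\le C(N/D)^\alpha=Cp .
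$$
If $Z=j<m$, then $A$ misses one of $j+1$ fixed disjoint blocks of $\lfloor m/(j+1)\rfloor$ days. By (11),
$$
\mathbb E\theta^Z\le Cpm^{-\alpha}\sum_{j\ge0}(j+1)^{1+\alpha}\theta_0^{\,j}+Cp\,\theta_0^{\,m-1}\le Cpm^{-\alpha}.
$$
Both terms of (12) are therefore at most $C\Psi(t)$.

*Lower bound.* For $t\le D$, the first day lasts at least $t$ steps with probability at least $1/e$. Hence $V(t)\ge v(t)/e\ge c\Psi(t)$ by (8).

For $D<t\le2^KD/16$, put $m=\lceil4t/D\rceil\le2^{K-1}$. By Markov's inequality, with probability at least $1/2$ no more than $m$ days meet the steps $1,\dots,t$. So $V(t)\ge H(m)/2\ge c\Psi(t)$.

The power law thus extends to $T=2^KD/16$, with $L$ depending only on $\beta$. By (9),
$$
T\ge\frac{cN^{2+1/\alpha}}{(\log N)^{3+3/\alpha}}\quad(\alpha<1),\qquad T\ge\frac{cN^3}{(\log N)^7}\quad(\alpha\ge1).
$$
This is the lower bound in Theorem 2(c). It remains to prove Proposition 3.

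## 6. Proof of the coupling

Call a random vector $y$ *multiplicative* if $\mathbb E\prod_{d\in F}y(d)=0$ for every nonempty set $F$ of coordinates. Equivalently, its coordinates form a multiplicative system in the classical sense. For such a $y$ and any deterministic $x$,
$$
\mathbb E\prod_{d\in F}\big(x(d)-y(d)\big)=\prod_{d\in F}x(d). \tag{13}
$$
In other words, perturbing the biases of independent coins by $y$ leaves their joint law unchanged. The next lemma is proved in the appendix. Its summands may be dependent and may live on an enlarged probability space.

**Lemma 4.** *Let $0<p\le1/2$ and $B\ge1$. Every centred random vector in $[-B,B]^\ell$ with finitely many values is a sum of at most*
$$
CBp^{-1}\sqrt{1+p\ell}\,\log(2+p\ell)
$$
*multiplicative vectors in $[-p,1]^\ell$, each with finitely many values. The constant $C$ is absolute.*

We also use systematic sampling [12]. Given numbers $x_i\in[0,1]$ with sum $\Sigma$, lay half-open intervals of these lengths end to end. Select those containing a point of $U+\mathbb Z$, where $U$ is uniform on $[0,1)$. Index $i$ is selected with probability $x_i$, and the number selected is $\lfloor\Sigma\rfloor$ or $\lceil\Sigma\rceil$.

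We will construct random weights $x_i(d)\in[0,1]$ such that, for all $d$, $i$ and finite $F$,
$$
\sum_{j=1}^Nx_j(d)=n,\qquad \mathbb E\prod_{d\in F}x_i(d)=\mathbb P(F\subset A). \tag{14}
$$
Given the weights, we select $n$ available activities by systematic sampling, independently on each day. Then $\mathbb P(F\subset A_i)=\mathbb P(F\subset A)$ for every finite $F$. By inclusion–exclusion, $A_i$ has the law of $A$.

### 6.1. Inserting the breaks

Start with $x_i(d)=1-p$. Split the activities into two groups of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. We insert the breaks in stages $(k,e,G)$, where $k$ runs from $K$ down to 0, $e\in\{0,1\}$, and $G$ is one of the groups. We maintain the following property.

> **(P)** The weights of each day sum to $n$. A weight $x_i(d)$ is zero if a break already given to $i$ covers $d$, and lies in $[1/4,1]$ otherwise.

In stage $(k,e,G)$ the members of $G$ receive their breaks of length $2^k$ that start in the cells $[j2^k,(j+1)2^k)$ with $j\equiv e\pmod2$. These breaks lie in the windows $[j2^k,(j+2)2^k)$, which partition $\mathbb Z$. We condition on all earlier stages and treat the windows independently. Fix one window $W$.

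A member of $G$ should receive at least one new break in $W$ with a probability not exceeding $2^k\pi_k$. Choose these members by systematic sampling, and then draw their new breaks from the corresponding conditional law. Every member gets the correct law, independently of the earlier stages, and at most
$$
B_k=\lceil N2^k\pi_k\rceil\le\eta pN2^{-\alpha k}+1
$$
members receive a break.

Let $\chi_i(d)$ indicate that no new break of $i$ covers $d$, and let $\bar\chi(d)=\mathbb E\chi_i(d)\ge1-2^k\pi_k\ge1/2$. For $i\in G$ set
$$
x_i'(d)=x_i(d)\,\chi_i(d)/\bar\chi(d). \tag{15}
$$
This changes the total weight of day $d\in W$ by
$$
\Lambda(d)=\sum_{i\in G}\frac{x_i(d)}{\bar\chi(d)}\big(\chi_i(d)-\bar\chi(d)\big).
$$
The vector $\Lambda$ is centred. The positive terms sum to at most $2N2^k\pi_k$. There are at most $B_k$ negative terms, each at least $-1$. Hence $|\Lambda(d)|\le2B_k$.

### 6.2. Restoring the total weight

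Call a member of the other group a *helper* if none of its breaks so far meets $W$. All these breaks have lengths $2^{k'}$ with $k'\ge k$. For each $k'$, those meeting $W$ start in one of at most three cells of length $2^{k'}$. So at most
$$
3\sum_{k'=0}^KB_{k'}\le C\eta N+3(K+1)
$$
members are excluded. In this subsection the constants do not depend on $\eta$. For small $\eta$ and large $N$ there are at least $N/3$ helpers.

Put $\epsilon_k=1/(8(k+1)^2)$. Applying Lemma 4 to $4\Lambda/\epsilon_k$ writes $\Lambda$ as a sum of multiplicative vectors with entries in $[-p\epsilon_k/4,\epsilon_k/4]$. Their number is at most
$$
C(k+1)^2\big(\eta N2^{-\alpha k}+p^{-1}\big)\sqrt{1+p2^k}\,\log(2+p2^k). \tag{16}
$$
If $\alpha<1$, then $p2^k\le1$, and (16) is at most $C\eta N+CN/\log N$. If $\alpha\ge1$, it is at most
$$
C(k+1)^32^{k/2}\big(\eta N2^{-\alpha k}+1\big)\le C\eta N+CN/\sqrt{\log N}.
$$
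In both cases it is below $N/3$ for small $\eta$ and large $N$. We can therefore give each summand $y_j$ to a different helper $j$ and set
$$
x_j'(d)=x_j(d)-y_j(d). \tag{17}
$$
All remaining weights are unchanged. The total is again $n$ on every day.

We check the bounds in (P). A helper's weights in $W$ are at least $1/4$, so (17) multiplies each by a factor in $[1-\epsilon_k,1+p\epsilon_k]$. An activity helps in at most two stages for each $k$, and $2\sum_k\epsilon_k<1/2$. On an uncovered day, the factors coming from (15) have product between 1 and $1/q$. The weight on such a day is therefore at least $(1-p)/2\ge1/4$, and at most
$$
(1-p)\,q^{-1}e^{p/2}\le(1-p)(1-p/2)^{-2}\le1 .
$$
Thus (P) is preserved.

### 6.3. The law of a single activity

Fix $i$ and a finite set $F$, and consider one stage conditionally on the earlier ones. If $i\notin G$, then (13) and the independence of the windows show that the conditional mean of $\prod_{d\in F}x'_i(d)$ is $\prod_{d\in F}x_i(d)$. If $i\in G$, it is this product times the deterministic number
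$$
\frac{\mathbb E\prod_{d\in F}\chi_i(d)}{\prod_{d\in F}\bar\chi(d)} .
$$
In the definition of $A$, the breaks belonging to different classes $(k,e)$ are independent. Over all stages, these numbers therefore multiply to $q^{-|F|}\mathbb P(\text{no break meets }F)$. The initial product is $(1-p)^{|F|}$, so (10) gives (14).

At every stage the weights in a window have finitely many possible values. We can fix one decomposition for each possibility and use the same rule in every window of that stage. The joint law of $A_1,\dots,A_N$ is then invariant under a shift by $2^{K+1}$ days. An independent uniform shift in $\{0,\dots,2^{K+1}-1\}$ makes it stationary, and does not change the law of any single $A_i$. This proves Proposition 3 and completes Theorem 2.

## 7. Conclusion

The exponential cutoff of the task list is shared by every stationary model that divides time among finitely many renewal activities. Independence of the interevent times is essential here. Two activities that alternate in runs of independent, power-law distributed lengths with finite mean have no cutoff.

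For identically distributed activities with $\beta>2$, the length of the power-law range gives two tests for dependence, complementing the scaling law of [1]. A range much longer than $N^{1+1/\alpha}$ requires an interevent time to depend on the joint history of the activities. A range much longer than $N^\gamma\log^2N$ requires dependence among the interevent times of a single activity. Up to logarithmic factors, our model covers the whole interval between these scales, and its dependence is invisible in any one time series.

We have not determined the exact power of the logarithm in Theorem 2(c). The optimal range at $\beta=2$, and for activities with different laws, is not treated here.

## Appendix

All random vectors below take finitely many values. Scalar multiples and mixtures of multiplicative vectors are multiplicative. So are the zero vector and a uniformly distributed vector of signs.

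### A.1. Decomposition into bounded multiplicative vectors

**Lemma 5.** *Every centred random vector $\Lambda$ in $[-1,1]^\ell$ is a sum of at most $C\sqrt\ell\log(2\ell)$ multiplicative vectors in $[-1,1]^\ell$.*

By adding zero coordinates we may assume that $\ell\ge4$ is a power of 4. The proof has three steps.

*A constant vector with a random sign.* Let $\xi$ be a fair sign. We show that $2\xi(1,\dots,1)$ is a sum of $8\sqrt\ell$ uniform sign vectors.

Put $h=\sqrt\ell/2$ and $b(k)=\binom\ell k2^{-\ell}$. Since $b$ is unimodal and $\max b\le\ell^{-1/2}$,
$$
\sum_k\min\{b(k),b(k+h)\}\ge1-h\max b\ge1/2 .
$$
Let $\mu$ be the probability distribution proportional to these minima. Then $b'(k)=\frac12[\mu(k)+\mu(k-h)]\le2b(k)$, so $b''=2b-b'$ is also a probability distribution.

Independently of $\xi$, partition the coordinates uniformly at random into $2\sqrt\ell$ labelled sets of size $h$. For each set $E$ of the partition, draw $k$ from $\mu$ and choose a uniform $k$-subset of the complement of $E$. Let $\zeta$ equal $1$ on this subset, $0$ on $E$, and $-1$ elsewhere. Unconditionally, each of $\zeta\pm\xi1_E$ is an exchangeable sign vector whose number of plus signs has law $b'$.

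Let $\zeta'$ be an exchangeable sign vector whose number of plus signs has law $b''$. Use an independent fair coin to choose between the quadruples
$$
(\zeta+\xi1_E,\ -\zeta+\xi1_E,\ \zeta',\ -\zeta')\qquad\text{and}\qquad(\zeta',\ -\zeta',\ \zeta+\xi1_E,\ -\zeta+\xi1_E).
$$
As $(b'+b'')/2=b$, each of the four resulting vectors is uniform on $\{-1,1\}^\ell$. Their sum is $2\xi1_E$. Summing over the partition proves the claim.

*A symmetric vector.* Suppose that $\Gamma\in[-2,2]^\ell$ has the same law as $-\Gamma$. For an independent fair sign $\xi$, the vector $\xi\Gamma$ is independent of $\xi$. Decompose $2\xi(1,\dots,1)$ as above with fresh randomness, and multiply each summand coordinatewise by $\xi\Gamma/2$. By independence, the products are multiplicative. They lie in $[-1,1]^\ell$ and sum to $\Gamma$.

*A general centred vector.* The centred laws on the support of $\Lambda$ form a polytope defined by nonnegativity and $\ell+1$ linear equations. Its vertices have at most $\ell+1$ atoms. By taking mixtures, it suffices to treat such a law.

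Write it as the image of Lebesgue measure under a step function $g$ on $[0,1)$ with at most $\ell+1$ steps. Put $M=2\ell^2$. Take independent uniform variables $U\in[0,1)$, $I\in\{0,\dots,M-1\}$ and $J\in\{1,\dots,\ell\}$, and represent
$$
\Lambda=g\big((I+U)/M\big),\qquad \bar\Lambda=\mathbb E[\Lambda\mid U].
$$
Conditioning on $U$ changes the probability of each step by at most $1/M$. Every coordinate of $\bar\Lambda$ therefore has absolute value at most $(\ell+1)/M\le1/\ell$.

Let $z_0$ have coordinate $J$ equal to $\ell\bar\Lambda(J)$ and all other coordinates zero. It lies in $[-1,1]^\ell$, and $\mathbb E[z_0\mid U]=\bar\Lambda$. It is centred and has at most one nonzero coordinate, so it is multiplicative.

Given $U$, the vector $\Lambda-z_0$ is a centred function of $(I,J)$, that is, of $\log_2(2\ell^3)$ fair bits. Reveal these bits one at a time. Each martingale difference lies in $[-2,2]^\ell$, and equals a fresh fair sign times a function of $U$ and the earlier bits. It is therefore symmetric, and the previous step applies to it. Altogether we have used $1+8\sqrt\ell\log_2(2\ell^3)$ summands. This proves Lemma 5.

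### A.2. Summands with a small negative part

We now prove Lemma 4. Let $m=2\lceil1/(2p)\rceil$, so that $1/p\le m\le2/p$. We distribute the coordinates among $m$ teams, independently of $\Lambda$.

For $d=1,\dots,\ell$ in turn, declare eligible the $m/2$ teams that have received the fewest coordinates, breaking ties by index. Give coordinate $d$ to a uniformly chosen eligible team. At least $m/2$ teams have as many coordinates as the chosen one. Hence the final set $I_r$ of team $r$ satisfies
$$
|I_r|\le1+2\ell/m\le1+2p\ell .
$$
Define
$$
\omega_r(d)=\begin{cases}1/2-1/m&\text{if team $r$ receives }d,\\ -1/m&\text{if it is eligible but does not receive }d,\\ 0&\text{if it is not eligible.}\end{cases}
$$
Then $\sum_r\omega_r(d)=0$. Each $\omega_r(d)$ has conditional mean zero given the earlier assignments, so $\omega_r$ is multiplicative.

Condition on all the assignments and apply Lemma 5 to $\Lambda/\lceil B\rceil$ on the coordinates in $I_r$. Halve each summand and repeat it $2\lceil B\rceil$ times. This gives
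$$
\Lambda1_{I_r}=\sum_{j=1}^{j_0}z_{r,j},\qquad j_0\le CB\sqrt{1+p\ell}\,\log(2+p\ell).
$$
The $z_{r,j}$ are conditionally multiplicative, supported on $I_r$, and bounded by $1/2$. By adding zero vectors, we take $j_0$ deterministic and the same for all teams.

The $mj_0$ vectors $y_{r,j}=\omega_r+z_{r,j}$ sum to $\Lambda$, and their entries lie in $[-1/m,1-1/m]\subset[-p,1]$. For nonempty $F$, the conditional mean of $\prod_{d\in F}y_{r,j}(d)$ given the assignments is $\prod_{d\in F}\omega_r(d)$, which has mean zero. Hence each $y_{r,j}$ is multiplicative. This proves Lemma 4.
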